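# How the density of a spiral determines the sparsity it can recover

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spirals are the oldest variable density samplers of magnetic resonance imaging. Their density is usually chosen to follow the energy of the image. We show that it has a second role: its local variation determines how many nonzero coefficients can be stably recovered. With $M$ turns, an Archimedean spiral recovers all images with $M^{1/2}$ nonzero pixels, and a spiral whose smooth density has no critical point recovers $M$, both up to constant factors. A critical point at which the density varies like the $\alpha$-th power of the distance gives $M^{1/2+1/(\alpha+1)}$. No Lipschitz density does better than $M$, but rougher densities do. For $0<\alpha<1$ and any fixed undersampling ratio, the best $\alpha$-Hölder densities recover $M^{3(\alpha+1)/(4\alpha+2)+o(1)}$ pixels. This rate is reached by an arbitrarily small random perturbation of any given density of the class. The positive results hold for $\ell_1$ minimization, and the negative ones for every decoder.

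## 1. Introduction

In magnetic resonance imaging (MRI), Fourier coefficients are measured along curves in $k$-space. Variable density sampling began with spirals [17], and it was soon observed that varying the spacing of the turns makes aliasing more diffuse [18].

Compressed sensing gives precise guarantees for isolated samples. About $s$ independent frequencies, up to logarithmic factors, allow stable recovery of every $s$-sparse image by $\ell_1$ minimization [16]. This says nothing about a spiral, whose samples are all determined by one function of one variable.

Chauffert, Ciuciu, Kahn and Weiss [6] defined variable density samplers through their limit measure. Their Example 5 associates with each radial density $p$ a sequence of spirals converging to it. They identified two features that govern the quality of a sampler: its limit density and its mixing properties. A spiral has no mixing parameter, yet in their experiments the spiral with density $1/|k|^2$ is within 0.5 dB of the best travelling salesman curve. This suggests the following question.

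*What sparsity can the spiral with density $p$ and $M$ turns recover, and which property of $p$ decides it?*

The answer is $M^{\sigma}$, where $\sigma$ depends on the exponent $\alpha$ in $|p(r)-p(r_*)|\approx|r-r_*|^\alpha$:

$$
\sigma(\alpha)=
\begin{cases}
\dfrac12+\dfrac1{\alpha+1}, & 1\le\alpha\le\infty,\\[2mm]
\dfrac{3(\alpha+1)}{4\alpha+2}, & 0<\alpha\le 1 .
\end{cases}
\tag{1.1}
$$

For instance, $\sigma=1/2$ for a constant density, $\sigma=1$ for the density $1/|k|^2$, and $\sigma=9/8$ for a typical density with Hölder exponent $1/2$.

We make three contributions. First, we construct sparse images that a spiral almost fails to see, which gives the upper bounds in both branches of (1.1). Second, we prove matching deterministic guarantees for smooth densities, with no logarithmic loss. Third, we prove the matching guarantee for Hölder densities. This is the main result, and it lies beyond the quadratic bottleneck of coherence arguments.

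Section 2 gives the definitions, earlier work and the obstruction. Sections 3 and 4 treat smooth and rough densities. Section 5 lists what remains open. The longer proofs are in the appendices.

## Notation

| Notation | Definition |
|---|---|
| $N$, $M$, $s$ | Side of the image, number of turns, sparsity |
| $e(t)$, $\omega(\theta)$, $\langle t\rangle$ | $e^{2\pi i t}$, $(\cos\theta,\sin\theta)$, $1+\lvert t\rvert$ |
| $x=(x_a)$ | An image: a function on $\mathbb Z^2$ supported in $\{1,\dots,N\}^2$ |
| $\hat x(k)$ | $\sum_a x_a\,e(a\cdot k)$, where $k=r\omega(\theta)\in\mathbb R^2$ |
| $I$ | The interval of radii $[1/16,3/4]$ |
| $\chi$, $\chi_1$ | Smooth $[0,1]$-valued cutoffs, compactly supported in the interior of $I$, with $\chi=1$ on $[1/8,0.72]$ and $\chi_1=1$ on $\operatorname{supp}\chi$ |
| $\lVert g\rVert_A$ | The $\ell_1$ norm of the Fourier coefficients of $g$ on $\mathbb R/\mathbb Z$ |
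| $\lesssim$, $\asymp$ | Comparison up to constants independent of $M$, $N$, $s$ and the images |

## 2. Spiral samplers and their sparsity exponent

### 2.1. Definitions

A *density* is a continuous function $p:I\to(0,\infty)$ of integral one. Set $G(r)=\int_{1/16}^r p$ and $\rho=G^{-1}$. The spiral with $M$ turns is

$$
\gamma_M(u)=\rho(u)\,\omega(2\pi Mu),\qquad 0\le u\le1 .
$$

Its normalized arclength measure converges to a measure with density proportional to $p(|k|)$. As in [6], the centre of $k$-space is fully sampled. The size of the data is measured by

$$
\|x\|_\Gamma^2=\int_0^1|\hat x(\gamma_M(u))|^2\,du+\int_{|k|\le1/8}|\hat x(k)|^2\,dk .
$$

The radii are fixed for convenience. The outer radius exceeds $1/\sqrt2$ so that the corners of a period square of $\hat x$ are reached. The annulus $1/8<|k|<1/4$ then meets neither the central disc nor any periodic copy of the spiral.

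**Definition 2.1.** The spiral *resolves sparsity $s$ with constant $\tau$* if every image $z$ satisfies

$$
\|z\|_2\le\tau\|z\|_\Gamma+\frac{\|z\|_1}{3\sqrt s}. \tag{2.1}
$$

This is a form of the robust null space property [9]. Suppose that $x$ is observed with noise of norm at most $\nu$. Let $x^\sharp$ have the least $\ell_1$ norm among the images that fit the data within $\nu$, and let $x_{[s]}$ keep the $s$ largest entries of $x$. Then $z=x^\sharp-x$ satisfies $\|z\|_\Gamma\le2\nu$ and $\|z\|_1\le2\sqrt s\|z\|_2+2\|x-x_{[s]}\|_1$. Hence (2.1) gives

$$
\|x^\sharp-x\|_2\le 6\tau\nu+2\,\|x-x_{[s]}\|_1/\sqrt s .
$$

**Definition 2.2.** A density has *sparsity exponent* $\sigma$ if the following hold for every $\varepsilon>0$ and all image sizes with $5M\max p\le N\le M^{1+o(1)}$.

1. For large $M$, the spiral resolves sparsity $M^{\sigma-\varepsilon}$ with a constant independent of $M$.
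2. There are $M^{\sigma+\varepsilon}$-sparse images $z_M$ with $\|z_M\|_2=1$ and $\|z_M\|_\Gamma\to0$.

The second property rules out stable recovery by any decoder. The range of $N$ includes every sufficiently large fixed undersampling ratio.

**Remark 1.** Let $\Psi$ be an orthogonal wavelet transform with a fixed filter and a fixed number of levels, as in the experiments of [6]. Its rows and columns have boundedly many nonzero entries. So $\Psi$ and $\Psi^*$ change $\ell_1$ norms and sparsities by bounded factors, and all our results also hold for sparsity in that basis.

### 2.2. Earlier results on spirals and structured sampling

Benedetto and Wu [2] gave a sufficient sampling rate for the Archimedean spiral. The closest earlier work is that of Jaming, Negreira and Romero [12]. They proved that this rate is also necessary, and that below it the condition number degrades on functions of bounded variation and on Haar-sparse functions. Their key observation, that a spiral locally resembles parallel lines, also underlies the case $\alpha\ge1$ of our obstruction. They consider asymptotically equispaced turns and give no recovery guarantee below the Nyquist rate.

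Guarantees for measurements taken in blocks appear in [1, 4, 5]. They require independently drawn blocks and concern one fixed signal. Spread spectrum methods [15] lower coherence by multiplying the signal by a chirp or a random sequence. In our setting, the density of the trajectory creates a comparable modulation.

### 2.3. A sufficient condition

Define

$$
E_M(x)=\int_0^1\chi^2(\rho(u))\,|\hat x(\gamma_M(u))|^2du,\qquad
E_\infty(x)=\frac1{2\pi}\iint\chi^2(r)\,|\hat x(r\omega)|^2p(r)\,dr\,d\theta .
$$

**Proposition 2.3.** There are $c_0,\tau>0$, depending only on $\min p$, such that the spiral resolves sparsity $s$ with constant $\tau$ whenever

$$
|E_M(x)-E_\infty(x)|\le c_0\big(\|x\|_2^2+\|x\|_1^2/s\big)\quad\text{for all images }x. \tag{2.2}
$$

*Proof.* The disc of radius $0.72$ contains a period square. By Parseval's identity, $E_\infty(x)+\int_{|k|\le1/8}|\hat x|^2\ge c\|x\|_2^2$. Taking $c_0=c/20$ gives $\|x\|_2^2\le(2/c)\|x\|_\Gamma^2+\|x\|_1^2/(19s)$. ∎

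We will also use the following inequality. The intervals $I_j=\rho([j/M,(j+1)/M])$ have length $\asymp1/M$, so every $F\in C^1(I)$ satisfies

$$
\frac1M\sum_{j=0}^{M-1}\sup_{I_j}|F|\lesssim\int_I\Big(|F|+\frac{|F'|}{M}\Big)dr. \tag{2.3}
$$

### 2.4. Images that a spiral does not see

Put $\phi(r,\theta)=MG(r)-\theta/2\pi$. Any function $f_1-f_1e(\phi)$ vanishes on the spiral. We choose $f_1$ so that the first term is the transform of a thin circular arc, and the second is the transform of a rectangle near the centre of that circle. The following theorem is proved in Appendix 1.

**Theorem 2.4.** Let $L\le K\le h^2\le M$ and $N\ge5M\max p$. Suppose that the interval $|r-r_*|\le1/L$ lies in $(1/8,1/4)$ and that $|p(r)-p(r_*)|\le C_1K/M$ on it. Then for $C\le\Lambda\le c\min(h,M/K)$ there is an image $z\ne0$ with

$$
|\operatorname{supp}z|\le C\Lambda^2\Big(Kh+\frac{LM}{h}\Big),\qquad \|z\|_\Gamma\le C\Lambda^{-1/2}\|z\|_2 .
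$$

The constants $c$ and $C$ depend only on $C_1$, $\min p$ and $\max p$.

**Corollary 2.5.** Suppose that $|p(r)-p(r_*)|\lesssim|r-r_*|^\alpha$ for some $r_*\in(1/8,1/4)$. For $\alpha=\infty$, suppose that $p$ is constant near $r_*$. For each large fixed $\Lambda$, all large $M$ and all $N\ge 5M\max p$, some nonzero $C\Lambda^2M^{\sigma(\alpha)}$-sparse image satisfies $\|z\|_\Gamma\le C\Lambda^{-1/2}\|z\|_2$.

*Proof.* For $1\le\alpha<\infty$, take $L=K=M^{1/(\alpha+1)}$ and $h=\sqrt M$. For $\alpha=\infty$, keep this $h$ and let $L=K$ be a large constant. For $\alpha<1$, take

$$
L=M^{1/(2\alpha+1)},\qquad K=ML^{-\alpha},\qquad h=\sqrt K .
$$

In each case $Kh=LM/h\asymp M^{\sigma(\alpha)}$. ∎

## 3. Smooth densities

**Theorem 3.1.** Let $p\in C^\infty(I)$. Let $\alpha\ge1$ be an integer such that at every radius one of $p',\dots,p^{(\alpha)}$ is nonzero, or let $\alpha=\infty$ with no further assumption. There are $c,\tau>0$ such that, for all large $M$ and **every** $N$, the spiral resolves sparsity $cM^{1/2+1/(\alpha+1)}$ with constant $\tau$.

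The proof is given in Appendix 2. Under the hypothesis of Corollary 2.5, the bound is sharp up to a constant factor.

**Example 1.** The Archimedean spiral has exponent $1/2$.

**Example 2.** Every smooth density without critical points has exponent $1$. This includes $p\propto r^{-d}$ for all $d\ne0$, and in particular the spiral tested in [6]. Varying the density therefore squares the recoverable sparsity. This holds even for images sparse in pixels, for which the coherence criterion of [6] recommends the uniform density.

**Example 3.** If $p$ has a single critical point, which is nondegenerate and lies in $(1/8,1/4)$, the exponent is $5/6$.

## 4. Rough densities

### 4.1. Introduction

By Corollary 2.5, no Lipschitz density has an exponent above $1$. For $\alpha<1$, one might expect the formula $1/2+1/(\alpha+1)$ to persist. It does not, because an unbalanced pair becomes cheaper: a long thin arc can be confused with a short thick rectangle. We show that there is no cheaper obstruction.

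### 4.2. Definitions

Fix $0<\alpha<1$ and $b\in C_c^\infty((-3,3))$ with $b=1$ on $[-2,2]$. Let $\xi_{j,i},\zeta_{j,i}$ be independent random variables with a common $C^\infty$ density supported in $[-1,1]$. Set

$$
Y(r)=\sum_{j\ge0}2^{-(1+\alpha)j}\sum_i\big(\xi_{j,i}+\zeta_{j,i}(2^jr-i)\big)\,b(2^jr-i),
$$

where only the bumps supported in $I$ are kept. The $j$-th term of $Y'$ is $O(2^{-\alpha j})$ and has derivative $O(2^{(1-\alpha)j})$. So $Y'$ has a deterministically bounded $\alpha$-Hölder norm. Also, $\int_IY'=0$.

Given an $\alpha$-Hölder density $p_0$, fix $\delta>0$ small enough that $\delta|Y'|\le p_0/2$ always holds, and put

$$
p=p_0+\delta Y'. \tag{4.1}
$$

This density is drawn once and does not depend on $M$.

### 4.3. Main results

**Theorem 4.1.** Let $0<\alpha<1$ and let $p$ be given by (4.1). For every $\varepsilon>0$ there is $\eta>0$ such that, almost surely, for all large $M$ and all $N\le M^{1+\eta}$, the spiral resolves sparsity

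$$
s=M^{\frac{3(\alpha+1)}{4\alpha+2}-\varepsilon},
$$

with a constant depending only on $\min p_0$. Hence, by Corollary 2.5, $p$ almost surely has exponent $\sigma(\alpha)$, and no $\alpha$-Hölder density has a larger one.

The proof combines two propositions. The first is a one-dimensional estimate for the random phase. Its two arguments play different roles.

**Proposition 4.2.** For an integer $\lambda\ge1$, put $L=\lambda^{1/(2\alpha+1)}$, $K=\lambda L^{-\alpha}$ and $\kappa=\sqrt{KL}$. For every $\eta>0$, almost surely, for all large $\lambda$ and all $g,u$ of finite $A$-norm,

$$
\Big|\int\chi_1\,g\bar u\,e(\lambda G)\,dr\Big|\le\lambda^\eta\Big(\frac{\|g\|_A\|u\|_2}{\sqrt K}+\frac{\|g\|_2\|u\|_A}{\sqrt\kappa}+\frac{\|g\|_A\|u\|_A}{\kappa}\Big).
$$

The second is deterministic. It decomposes the interaction of two distant images into products that match these three terms.

**Proposition 4.3.** Let $\eta>0$ and $1\le s\le N^{3/2}$. Let $x,x'$ be images with $\ell_2$ norms at most $1$, $\ell_1$ norms at most $\sqrt s$, and supports at distance at least $R$. Let $w,w'$ be smooth functions of $(r,\theta)$ that vanish for $r\notin\operatorname{supp}\chi$ and whose derivatives $\partial_r^j\partial_\theta^m$ are $O_{j,m}(s^{m/3})$. Put $E=s\sqrt N/R$. Then

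$$
\int_0^{2\pi}w\hat x\;\overline{w'\hat x'}\,d\theta=\sum_i g_i(r)\,\overline{u_i(r)},
$$

where, with constants depending on $\eta$,

$$
\sum_i\|g_i\|_A\|u_i\|_2\lesssim s^{1/3}+N^{3\eta}\sqrt E,\qquad
\sum_i\|g_i\|_2\|u_i\|_A\lesssim\sqrt E,\qquad
\sum_i\|g_i\|_A\|u_i\|_A\lesssim E .
$$

These propositions are proved in Appendices 3 and 4, and Theorem 4.1 in Appendix 5.

**Remark 2.** As $\alpha\to0$ the exponent tends to $3/2$, but no continuous density resolves sparsity $cM^{3/2}$ with a bounded constant. To see this, take $L=K=M/\Lambda^3$ and $h=\sqrt M$ in Theorem 2.4. By comparison, a travelling salesman curve of length $O(M)$ passes through $M^2$ independent uniform points. By [16], these allow recovery at sparsity $M^2$ up to logarithms. Every spiral of our family is thus polynomially weaker in the worst case.

## 5. Discussion and perspectives

For spirals, the two features singled out in [6] are carried by the same function. The values of $p$ give the limit measure, and the local variation of $p$ takes the place of mixing. Our statements are asymptotic and concern worst-case images, and we report no experiments. Three questions remain open.

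**Does Theorem 4.1 hold at every resolution?** Theorem 3.1 does not restrict $N$ and is sharp up to constants. Theorem 4.1 requires $N\le M^{1+\eta}$ and loses a factor $M^\varepsilon$. The restriction on $N$ arises because we estimate the harmonics $e(n\phi)$ separately.

**Is there an explicit density with exponent above one?** Weierstrass functions are natural candidates. Our proof uses randomness at many scales and does not cover them.

**What changes for structured sparsity?** The image of Theorem 2.4 consists of an oscillating arc and an oscillating rectangle. A model of natural images that excludes such pairs could have larger exponents and favour other densities.

## Appendix 1 – proof of Theorem 2.4

Let $\beta\ne0$ be smooth and supported in $(-1,1)$. Put $t=Mp(r_*)$, $V=(Lh)^{-1/2}$ and

$$
f_1=\beta(L(r-r_*))\,\beta(h\theta)\,e(-tr),\qquad f_2=f_1e(\phi),\qquad f=f_1-f_2 .
$$

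Extend these $C^1$ functions $\mathbb Z^2$-periodically. The nontrivial translates of their support lie outside the disc of radius $3/4$. So $f$ vanishes on the spiral and on the central disc.

On the support we have $|\sin\theta|\le1/h$, $|\partial_\theta f_j|\lesssim h$ and $|\partial_rf_1|\lesssim M$. The hypothesis on $p$ gives $|\partial_rf_2|\lesssim K$. Since $K\le h^2\le M$, the $L^2$ norms over a period satisfy $\|f_1\|_2\asymp V$ and

$$
\|\partial_{k_1}f_2\|_2\lesssim KV,\quad\|\partial_{k_2}f_2\|_2\lesssim hV,\quad
\|\partial_{k_2}f_1\|_2\lesssim\frac MhV,\quad\|(\Delta+4\pi^2t^2)f_1\|_2\lesssim MLV .
$$

Apply Parseval's identity and Chebyshev's inequality. The Fourier coefficients of $f_j$ have $\ell_2$ norm $O(V/\Lambda)$ outside $S_j$, where

$$
S_1=\{a:\ \big||a|-t\big|\le\Lambda L,\ |a_2|\le\Lambda M/h\},\qquad
S_2=\{a:\ |a_1|\le\Lambda K,\ |a_2|\le\Lambda h\}.
$$

If $c$ is small, these sets are disjoint and lie in $|a|\le2t$. Moreover $\Lambda M/h\le t/2$, so $|S_1|\lesssim\Lambda^2LM/h$, while $|S_2|\lesssim\Lambda^2Kh$.

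Let $z$ be the restriction of the coefficients of $f$ to $S_1\cup S_2$. For large $\Lambda$ we have $\|z\|_2\gtrsim V$. The remainder $q=f-\hat z$ satisfies $\|q\|_2\lesssim V/\Lambda$ and $\|\nabla q\|_2\le\|\nabla f\|_2\lesssim MV$. On the sampling set, $\hat z=-q$. Applying (2.3) to $|q|^2$ on each ray and integrating in $\theta$ gives

$$
\|z\|_\Gamma^2\lesssim\|q\|_2^2+M^{-1}\|q\|_2\|\nabla q\|_2\lesssim V^2/\Lambda .
$$

A translation moves $z$ into the image square without changing $|\hat z|$. ∎

## Appendix 2 – proof of Theorem 3.1

Write $E_M(x)-E_\infty(x)=\sum_{a,a'}x_a\bar x_{a'}D(a-a')$, where, with $W=\chi^2\circ\rho$,

$$
D(v)=\int_0^1W(u)\,e(v\cdot\gamma_M(u))\,du-\frac1{2\pi}\iint\chi^2p\;e(r\,v\cdot\omega)\,dr\,d\theta .
$$

By Proposition 2.3, it suffices to show $\sup_v|D(v)|\lesssim M^{-\sigma(\alpha)}$.

**Small $v$.** Suppose $|v|\le\frac12M\min p$. Poisson summation on each ray gives

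$$
D(v)=\frac1{2\pi}\sum_{n\ne0}\iint\chi^2p\;e(r\,v\cdot\omega+n\phi)\,dr\,d\theta .
$$

Two integrations by parts in $r$ bound the $n$-th term by $O((nM)^{-2})$.

**Large $v$.** Now let $v=\lambda\,\omega(\theta_v)$ with $\lambda\gtrsim M$. The second integral in $D(v)$ is the Fourier transform of a smooth compactly supported function, so it is $O(M^{-2})$.

In the first integral, put $u_j=(j/2+\theta_v/2\pi)/M$. Use a smooth partition of unity $\sum_j\beta(\cdot-j/2)=1$ with $\beta$ supported in $(-0.4,0.4)$. The $j$-th piece is

$$
\frac1M\int\beta(y)\,W(u_j+y/M)\,e\big((-1)^j\lambda\,\rho(u_j+y/M)\cos2\pi y\big)\,dy .
$$

For large $M$, the phase has one critical point, and it is nondegenerate. Stationary phase with parameters [11, Theorem 7.7.6] turns this piece into

$$
\frac1M\Big(\lambda^{-1/2}\,W_\pm(u_j,1/M)\,e\big(\pm\lambda H(u_j,1/M)\big)+O(\lambda^{-3/2})\Big).
$$

Here $\pm$ is the sign of $(-1)^j$, the functions $W_\pm$ and $H$ are smooth, and $H(u,0)=\rho(u)$. There are $O(M)$ pieces, so the triangle inequality settles the case $\alpha=\infty$.

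For finite $\alpha$, we use van der Corput's second derivative test [10, Theorem 2.2]: if $|F''|\asymp\mu$ on an interval of length $X\ge1$, then $|\sum_j e(F(j))|\lesssim X\mu^{1/2}+\mu^{-1/2}$ over that interval.

The function $\rho''=-p'(\rho)/p(\rho)^3$ has finitely many zeros, each of order at most $\alpha-1$. Put $\ell_0=M^{-1/(\alpha+1)}$. For each parity of $j$, consider the sum $M^{-1}\sum_jW_\pm\,e(\pm\lambda H)$. The points within $\ell_0$ of a zero contribute $O(\ell_0)$.

At distance $\asymp\ell\ge\ell_0$ from a zero of order $m$, we have $|H_{uu}|=|\rho''|+O(1/M)\asymp\ell^m$. The test and partial summation bound the contribution of these points by

$$
O\big(\ell\,\lambda^{1/2}/M+(\lambda\ell^m)^{-1/2}\big).
$$

Away from the zeros the same bound holds with $\ell=1$. Summing over dyadic $\ell$ gives $O(\lambda^{1/2}/M+\ell_0)$, because $(M\ell_0^{\alpha-1})^{-1/2}=\ell_0$. Therefore $|D(v)|\lesssim M^{-1}+M^{-1/2}\ell_0\lesssim M^{-\sigma(\alpha)}$. ∎

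## Appendix 3 – proof of Proposition 4.2

We first need a version of the Rudelson–Vershynin lemma [16] in which chaining is applied to only one of the two arguments.

**Lemma A.** Let $\mathcal G,\mathcal U\subset\mathbb C^D$, $D\ge 2$, lie in the $\ell_1$ balls of radii $a$ and $a'$, with $\mathcal U$ convex and symmetric. Let $(\Phi_c)$ be at most $D$ sesquilinear forms with $|\Phi_c(g,u)|\le|g|_c|u|_c$. Suppose that the $|\cdot|_c$ are Hilbertian seminorms, at most $\beta$ on the basis vectors $\mathbf e_t$. Put

$$
S^2=\sup_{g\in\mathcal G}\sum_c|g|_c^2,\qquad V=\max_t\sup_{u\in\mathcal U}\sum_c|\Phi_c(\mathbf e_t,u)|^2 .
$$

For independent random signs $\epsilon_c$ and every $q\ge1$,

$$
\Big\|\sup_{g,u}\Big|\sum_c\epsilon_c\Phi_c(g,u)\Big|\Big\|_{L^q}\le C_q(\log D)^2\big(a\sqrt V+a'\beta S\big).
$$

*Proof.* Let $F(u)=\sup_{g\in\mathcal G}|\sum_c\epsilon_c\Phi_c(g,u)|$, which is a seminorm, and let $|u|_*=\max_c|u|_c$. For fixed $u\in2\mathcal U$,

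$$
\mathbb EF(u)\le a\,\mathbb E\max_t\Big|\sum_c\epsilon_c\Phi_c(\mathbf e_t,u)\Big|\lesssim a\sqrt{V\log D}.
$$

As a function of $\epsilon$, $F(u)$ is convex and $S|u|_*$-Lipschitz. Talagrand's convex concentration inequality [13, Chapter 4] gives $\mathbb P(F(u)>\mathbb EF(u)+yS|u|_*)\le Ce^{-cy^2}$.

Next we use Maurey's argument. Each $u\in\mathcal U$ is the mean of a random vector with values in $\{0,\pm2a'\mathbf e_t,\pm2ia'\mathbf e_t\}$. By bounded differences and a union bound over $c$, some average of $n$ such vectors is within $Ca'\beta\sqrt{\log D/n}$ of $u$ in $|\cdot|_*$. Hence $\mathcal U$ contains a $2^{-l}a'\beta$-net of log-cardinality $O(4^l\log^2D)$. For $l=0$ we take the net $\{0\}$.

Chain through these nets up to $l=\lceil\log_2D\rceil$. At each level, the maximum of $F$ over the links has $L^q$ norm $O_q(a\sqrt{V\log D}+a'\beta S\log D)$. The last remainder is at most $a'\beta S$, since $F(u)\le\sqrt D\,S|u|_*$. ∎

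**Reductions.** The Fourier coefficients of $\chi_1e(\lambda G)$ are $O(\lambda/|t|)$. Cut the spectra of $g$ and $u$ into intervals of length $\lambda^3$. Pairs of intervals that are neither equal nor adjacent contribute $O(\lambda^{-2}\|g\|_A\|u\|_A)$. The claimed bound can be summed over the other pairs. After a common modulation, we may thus assume that $g$ and $u$ have degree at most $\lambda^3$.

Let $\mathcal G$ and $\mathcal U$ be the sets of such polynomials with $L^2$ norm at most $1$ and $A$-norm at most $a$ and $a'$ respectively. It is enough to treat $O(\log^2\lambda)$ dyadic pairs $a,a'\ge1$.

Write $X\preceq y$ if $\|X\|_{L^q}\le C_{q,\eta}\lambda^\eta y$ for all $q$ and $\eta>0$. This relation is preserved by maxima over polynomially many variables. By Markov's inequality and the Borel–Cantelli lemma, it suffices to prove

$$
\sup_{g\in\mathcal G,\,u\in\mathcal U}\Big|\int\chi_1g\bar u\,e(\lambda G)\Big|\preceq\frac a{\sqrt K}+\frac{a'}{\sqrt\kappa}+\frac{aa'}\kappa. \tag{A.1}
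$$

Round $L$ and $\kappa$ to powers of two. Choose a smooth $\psi\ge0$ supported in $(-1,1)$ whose integer translates sum to one. Define the *cells* $\psi_c(r)=\chi_1(r)\psi(\kappa r-c)$, ignoring those that vanish. Group them into *blocks* $B_i=\{c:\lfloor cL/\kappa\rfloor=i\}$, and put

$$
\Phi_c(g,u)=\int\psi_c\,g\bar u\,e(\lambda G)\,dr .
$$

Suppose that the bump $b(2^jr-i)$ equals one on $\operatorname{supp}\psi_c$. There, $\zeta_{j,i}$ shifts the frequency of $e(\lambda G)$ by $\delta\lambda2^{-\alpha j}\zeta_{j,i}$. Averaging over this variable alone, Plancherel's theorem gives, for any fixed $v$,

$$
\mathbb E_{\zeta_{j,i}}\Big|\int\psi_c\,v\,e(\lambda G)\Big|^2\lesssim\frac{2^{\alpha j}}\lambda\,\|\psi_cv\|_2^2 . \tag{A.2}
$$

All bumps used below have scale at most $1/L$ and meet $\operatorname{supp}\chi_1$. They therefore lie in $I$ for large $\lambda$.

**Step 1: one frequency and one block.** Let $y_c=|\int\psi_c\,e(tr+\lambda G)\,dr|^2$, so that $y_c\le\kappa^{-2}$. We claim that

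$$
\beta^2:=\max_{i}\ \max_{t\in\mathbb Z,\,|t|\le2\lambda^3}\ \sum_{c\in B_i}y_c\preceq\kappa^{-2}. \tag{A.3}
$$

We use the moment method of local nondeterminism [3]. Fix $i$, $t$ and $c_1,\dots,c_q\in B_i$. Let $d$ be the minimum of $1/L$ and the numbers $|c_q-c_l|/\kappa$ for $l<q$.

If $d\ge20/\kappa$, choose $j$ with $2^{-j}\in(d/20,d/10]$. The bump of that scale nearest to $c_q/\kappa$ equals one on the cell $c_q$ and vanishes on the cells $c_1,\dots,c_{q-1}$. By (A.2),

$$
\mathbb E\,y_{c_1}\cdots y_{c_q}\lesssim(\kappa\lambda d^\alpha)^{-1}\,\mathbb E\,y_{c_1}\cdots y_{c_{q-1}} .
$$

For the $O(q)$ remaining values of $c_q$, use $y_{c_q}\le\kappa^{-2}$. Since $\alpha<1$, these factors sum over $c_q\in B_i$ to $O_q(\kappa^{-2}+L^{\alpha-1}/\lambda)=O_q(\kappa^{-2})$. Induction on $q$ proves (A.3).

**Step 2: the variance, uniformly in $u$.** We claim that

$$
V:=\max_{|t|\le\lambda^3}\sup_{u\in\mathcal U}\sum_c|\Phi_c(\mathbf e_t,u)|^2\preceq\frac1K+\frac{a'^2}{\kappa^2}. \tag{A.4}
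$$

Fix $t$ and restrict $i$ to one residue class modulo $6$. Condition on all variables except the $\zeta_{j,i}$ with $2^j=L$ and $i$ in this class. Each corresponding bump equals one on its own block and vanishes on the other blocks of the class. The seminorms

$$
|u|_i^2=\sum_{c\in B_i}|\Phi_c(\mathbf e_t,u)|^2
$$

are therefore conditionally independent. By (A.2), the conditional mean of $\sum_i|u|_i^2$ is $O(1/K)$ for every $u\in\mathcal U$.

Let $Z=\sup_u\sum_i|u|_i^2$. Apply symmetrization, and then Lemma A to the inner products of these seminorms, with both sets equal to $\mathcal U$. We get

$$
\|Z\|_{L^q}\lesssim_q\frac1K+a'\log^2\lambda\;\|\beta\sqrt Z\|_{L^q}\le\frac1K+a'\log^2\lambda\;\|\beta\|_{L^{2q}}\|Z\|_{L^q}^{1/2}.
$$

Together with (A.3), this gives (A.4).

**Step 3: random phases.** Restrict $c$ to one residue class modulo $6$. Condition on all variables except the $\xi_{j,c}$ with $2^j=\kappa$ and $c$ in this class. Each $\Phi_c$ is then a fixed form multiplied by $e(\delta\lambda\kappa^{-1-\alpha}\xi_{j,c})$, and these factors are independent.

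We have $\kappa^{1+\alpha}\asymp\lambda^{(\alpha+1)(\alpha+2)/(4\alpha+2)}$, and this exponent is less than $1$. Since $\xi_{j,c}$ has a smooth density, the factors have mean $O(\lambda^{-10})$. So the conditional mean of $\sum_c\Phi_c(g,u)$ is $O(\lambda^{-10})$, uniformly on $\mathcal G\times\mathcal U$.

Symmetrize, and apply Lemma A with $|u|_c^2=\int\psi_c|u|^2$. For these seminorms $S\le1$ and $|\mathbf e_t|_c\le\kappa^{-1/2}$. The lemma gives the bound $C_q\log^2\lambda\,(a\sqrt V+a'/\sqrt\kappa)$. With (A.4), this proves (A.1). ∎

## Appendix 4 – proof of Proposition 4.3

We use wave packets on tubes of size $h^2\times h$, as in the work of Fefferman [8] and Córdoba [7]. The width $h$ is chosen by a stopping rule that compares the two images. Throughout, $(\cdot,\cdot)$ is the inner product in $\theta$ at fixed $r$. Norms of functions of $(r,\theta)$ are taken in $L^2(dr\,d\theta)$.

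**Lemma B.** Let $0<\varsigma\le1$ and let $J$ be an interval of length at least $\varsigma$. Let $A(r,\theta)$ be supported in $\operatorname{supp}\chi_1\times J$, with $|\partial_r^j\partial_\theta^mA|\lesssim\varsigma^{-m}$. Suppose that $|\Phi^{(m)}|\lesssim\varsigma^{-2}$ for $m\ge2$. Then

$$
\Big\|\int A(r,\theta)\,e(r\Phi(\theta))\,d\theta\Big\|_A\lesssim\int_J\langle\varsigma\Phi'(\theta)\rangle^{-2}d\theta .
$$

*Proof.* Use a smooth partition of unity at scale $\varsigma$. On a piece centred at $\theta_0$, write

$$
\Phi(\theta_0+\varsigma v)=\Phi(\theta_0)+\varsigma\Phi'(\theta_0)v+\mathcal E(v),
$$

where $\mathcal E$ and its derivatives are bounded. Integration by parts in $v$ shows that this piece equals $e(r\Phi(\theta_0))m(r)$, with $\|m\|_{C^j}\lesssim\varsigma\langle\varsigma\Phi'(\theta_0)\rangle^{-n}$ for all $j$ and $n$. Its $A$-norm is $O(\|m\|_{C^2})$. Finally, $\langle\varsigma\Phi'\rangle$ changes by a bounded factor on each piece. ∎

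We also use the elementary bounds

$$
\langle y+y'\rangle^{-2}\le\langle y\rangle^{-2}\langle y'\rangle^2,\qquad
\int_0^{2\pi}\langle\varsigma\,v\cdot\omega'(\theta)\rangle^{-2}d\theta\lesssim\frac1{\varsigma|v|}. \tag{B.1}
$$

### Fields and tiles

Let $h_0$ and $H$ be the least powers of two that are at least $s^{1/3}$ and $\sqrt N$ respectively. For dyadic $h\in[h_0,H]$, divide a square of side $H^2$ containing the image into squares $Q$ of side $h^2$, with centres $z_Q$.

A *field of level $h$ over $x$* is a sum $f=\sum_Qf_Q$ with

$$
f_Q=\sum_{a\in Q}x_a\,w_a(r,\theta)\,e(r\,a\cdot\omega),\qquad
|\partial_r^j\partial_\theta^mw_a|\lesssim h^m,\qquad\sum_Q\|f_Q\|_2^2\lesssim1,
$$

where each $w_a$ vanishes for $r\notin\operatorname{supp}\chi$. By Parseval's identity, $w\hat x$ and $w'\hat x'$ are fields of level $h_0$.

Call two squares *distant* if they do not touch. If $a$ and $a'$ lie in distant squares, four integrations by parts in $k$ show that $w_ae(a\cdot k)$ and $w_{a'}e(a'\cdot k)$ have inner product $O((h/|a-a'|)^4)=O(h^{-4})$. Since $sh^{-4}\le1$, it follows that $\|f\|_2\lesssim1$, and that merging squares turns a field into a field of any higher level.

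Let $\theta_i=\pi i/(8h)$ for $0\le i<16h$. Fix a smooth real $\varphi$ supported in $(-1/2,1/2)$ with $\sum_{i\in\mathbb Z}\varphi(\cdot-\pi i/8)^2=1$. A *tile* is a triple $T=(Q,i,\ell)$ with $\ell\in\mathbb Z$. Define

$$
e_T(r,\theta)=\sqrt{rh}\;\varphi(v)\,e\big(r(z_Q\cdot\omega(\theta)+\ell v)\big),\qquad v=h(\theta-\theta_i).
$$

Let $J_i$ be the window $|v|\le1/2$. For fixed $Q$ and $r<1$, the $e_T$ form a Parseval frame of $L^2(d\theta)$, by Fourier series on an interval of length $1/r$. With $g_T(r)=(f_Q,e_T)$, we thus have

$$
f=\sum_Tg_Te_T,\qquad\sum_T\|g_T\|_2^2\lesssim1. \tag{B.2}
$$

### Five estimates

**(a) Removing tiles leaves a field.** For $a\in Q$, put $t=(a-z_Q)\cdot\omega(\theta_i)$ and $\ell_{a,i}=(a-z_Q)\cdot\omega'(\theta_i)/h$. Then

$$
(a-z_Q)\cdot\omega(\theta)=t+\ell_{a,i}v+\mathcal E(v),
$$

where $\mathcal E$ and its derivatives are bounded. As in Lemma B,

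$$
(w_ae(a\cdot k),e_T)=e(rt)\,m_{a,T}(r),\qquad\|m_{a,T}\|_{C^j}\lesssim h^{-1/2}\langle\ell-\ell_{a,i}\rangle^{-n} \tag{B.3}
$$

for all $j$ and $n$. In particular,

$$
\|g_T\|_A\lesssim h^{-1/2}\sum_{a\in Q}|x_a|\,\langle\ell-\ell_{a,i}\rangle^{-4}. \tag{B.4}
$$

Multiplying (B.3) by $e_T$ gives $e(a\cdot k)$ times

$$
m_{a,T}(r)\,\sqrt{rh}\,\varphi(v)\,e\big(r((\ell-\ell_{a,i})v-\mathcal E(v))\big).
$$

The sum of these functions over any set of tiles satisfies the bounds required of $w_a$. The synthesis operator of a Parseval frame is a contraction. So every subsum of (B.2) is again a field of level $h$.

**(b) The first level.** At level $h=h_0$, we have $\sum_T\|g_T\|_A^2\lesssim s^{2/3}$.

Indeed, frequencies of modulus at most $2h^2$ contribute $O(h\|g_T\|_2)$ to $\|g_T\|_A$. Since $|t|\le h^2$ in (B.3), the other frequencies contribute $O(h^{-2}h^{1/2}\sqrt s)=O(1)$ in total over all $T$. Now use (B.2).

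**(c) Changing level.** Let $\tilde f=\sum_{T\in\mathcal T}g_Te_T$ be a subsum at level $h$. Let $\tilde g_{\tilde T}$ be its coefficients at level $\tilde h=\Lambda h$, where $\Lambda\ge1$. Then

$$
\sum_{\tilde T}\|\tilde g_{\tilde T}\|_A^2\lesssim\Lambda^6\sum_{T\in\mathcal T}\|g_T\|_A^2 .
$$

To see this, consider tiles with $Q\subset\tilde Q$ whose windows meet. Lemma B with $\varsigma=1/\tilde h$ gives

$$
\|\chi_1\,(e_T,e_{\tilde T})\|_A\lesssim\tilde h\int_{\tilde J}\big\langle\big((z_Q-z_{\tilde Q})\cdot\omega'+h\ell-\tilde h\tilde\ell\big)/\tilde h\big\rangle^{-2}d\theta,
$$

where $\tilde J$ is the window of $\tilde T$. These numbers sum to $O(\Lambda)$ over $\tilde T$. They sum to $O(\Lambda^5)$ over $T$, since $\tilde Q$ contains $\Lambda^4$ squares. The $A$-norm is submultiplicative, so Schur's test gives the claim.

**(d) Interaction with the other image.** Let $f'$ be a field of any level over $x'$, and put $u_T=(f',e_T)$. Then

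$$
\sum_T\|g_T\|_A\|u_T\|_A\lesssim E .
$$

Indeed, Lemma B with $\varsigma=1/H$ gives

$$
\|u_T\|_A\lesssim h^{1/2}\sum_{a'}|x'_{a'}|\int_{J_i}\big\langle\big((a'-z_Q)\cdot\omega'-h\ell\big)/H\big\rangle^{-2}d\theta .
$$

For $a\in Q$ and $\theta\in J_i$,

$$
(a'-z_Q)\cdot\omega'-h\ell=(a'-a)\cdot\omega'+O(h\langle\ell-\ell_{a,i}\rangle).
$$

Multiply by (B.4), sum over $\ell$ and $i$, and use (B.1). The total is at most a constant times $\sum_{a,a'}|x_a||x'_{a'}|\,H/|a-a'|\lesssim E$.

**(e) The mixed norm.** For every set $\mathcal T$ of tiles of one level,

$$
\sum_{T\in\mathcal T}\|g_T\|_A\|u_T\|_2\lesssim\Big(\sum_{T\in\mathcal T}\|g_T\|_A^2\Big)^{1/2}+s^{1/3}.
$$

We argue by duality, as in the Halász–Montgomery inequality [14]. Omit the tiles with $u_T=0$, and put $F=\sum_{T\in\mathcal T}\|g_T\|_A\,(u_T/\|u_T\|_2)\,e_T$. The left side equals $\int(f',F)\,dr$, which is $O(\|F\|_2)$.

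Expand $\|F\|_2^2$ by squares. By the frame property, pairs of squares that touch or coincide contribute $O(\sum_{\mathcal T}\|g_T\|_A^2)$.

For distant squares $Q,Q'$, put $d=|z_Q-z_{Q'}|\ge2h^2$. If the windows of $T$ and $T'$ meet, Lemma B with $\varsigma=d^{-1/2}$ gives, on $\operatorname{supp}\chi$,

$$
|(e_T,e_{T'})|\lesssim h\int_{J_i}\big\langle\big((z_Q-z_{Q'})\cdot\omega'+h\ell-h\ell'\big)/\sqrt d\big\rangle^{-2}d\theta .
$$

For $a\in Q$ and $a'\in Q'$, the numerator equals

$$
(a-a')\cdot\omega'+O\big(h\langle\ell-\ell_{a,i}\rangle+h\langle\ell'-\ell_{a',i'}\rangle\big),
$$

and $|a-a'|\asymp d$. By (B.4) and (B.1), the pair $(a,a')$ contributes $O(|x_a||x_{a'}|d^{-1/2})$. The total over distant squares is $O(s/h)=O(s^{2/3})$.

### The stopping rule

Choose dyadic levels $h_0<h_1<\dots<h_m=H$ with successive ratios at most $2N^\eta$ and $m=O(1/\eta)$. The number of levels is bounded, so constants may grow from one level to the next.

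Start with $f=w\hat x$ and $f'=w'\hat x'$. At each level, expand the current field $f$ as in (B.2), so that $(f,f')=\sum_Tg_T\bar u_T$. *Stop* the tiles with $\|u_T\|_A\le\|g_T\|_A$, and output their pairs $(g_T,u_T)$. Replace $f$ by the sum over the other tiles. This is a field by (a), and it passes to the next level.

By (d), at every level,

$$
\sum_{\text{stopped}}\|u_T\|_A^2\lesssim E,\qquad\sum_{\text{not stopped}}\|g_T\|_A^2\lesssim E. \tag{B.5}
$$

We check the three bounds of the proposition for the stopped tiles.

- The third bound is (d).
- The second follows from (B.2), the first half of (B.5) and the Cauchy–Schwarz inequality.
- For the first, we have $\sum_T\|g_T\|_A^2\lesssim s^{2/3}+N^{6\eta}E$ at every level. This follows from (b) at the first level, and from (c) and the second half of (B.5) at later levels. Then (e) gives the bound.

After level $H$, a field $f^\flat$ remains. By (B.5) and (c) with $\Lambda=1$, it satisfies $\sum_T\|(f^\flat,e_T)\|_A^2\lesssim E$ in the frame of level $H$.

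It remains to decompose $(f^\flat,f')$. Run the same procedure on $f'$, with $f^\flat$ as the other field, and conjugate the output. Conjugation changes none of the norms. This leaves a field $f'^\flat$ with the same property as $f^\flat$.

At level $H$ there is only one square, so

$$
(f^\flat,f'^\flat)=\sum_T(f^\flat,e_T)\,\overline{(f'^\flat,e_T)} .
$$

For both families of coefficients, the squared $L^2$ norms sum to $O(1)$ and the squared $A$-norms sum to $O(E)$. The Cauchy–Schwarz inequality gives the three bounds for these last terms. ∎

## Appendix 5 – proof of Theorem 4.1

Write $\sigma=\sigma(\alpha)\in(1,3/2)$. We may assume that $s=M^{\sigma-\varepsilon}\ge M$ and $N=\lfloor M^{1+\eta}\rfloor$, where $\eta<1/66$ is chosen below. By Proposition 2.3 and homogeneity, it suffices to show that $E_M(x)-E_\infty(x)\to0$, uniformly over $\|x\|_2\le1$ and $\|x\|_1\le\sqrt s$.

Let $B(t)=t-\lfloor t\rfloor-\frac12$. On each ray, the derivative of $B(\phi)$ equals $Mp(r)$ minus a unit mass at each crossing with the spiral. Integrating by parts gives

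$$
E_M(x)-E_\infty(x)=\frac1{2\pi M}\iint\partial_r\big(\chi^2|\hat x|^2\big)\,B(\phi)\,dr\,d\theta. \tag{C.1}
$$

Cut the image into squares $P$ of side $R=\lfloor M^{1-\eta}\rfloor$. Then $\chi^2|\hat x|^2$ is the sum of the functions $F_{PP'}=\chi^2\,\hat x_P\overline{\hat x_{P'}}$. A common translation of $P$ and $P'$ leaves $F_{PP'}$ unchanged. Parseval's identity and the Cauchy–Schwarz inequality therefore give

$$
\iint|\partial_r^jF_{PP'}|\lesssim\operatorname{diam}(P\cup P')^j\,\|x_P\|_2\|x_{P'}\|_2 . \tag{C.2}
$$

**Squares that touch or coincide.** By (C.2), their total contribution to (C.1) is $O(R/M)=O(M^{-\eta})$.

**Distant squares, high harmonics.** There are $O(M^{8\eta})$ pairs of distant squares. For these, replace $B$ by its Fourier sum over $0<|n|\le n_0=M^{22\eta}$. The error has $L^1$ norm $O(n_0^{-1/2})$ over a period, and $\phi$ runs through one period on each $I_j$. By (2.3) and (C.2), the replacement costs $O(n_0^{-1/2}N^2/M^2)=O(M^{-9\eta})$ for each pair. The total is $O(M^{-\eta})$.

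**Distant squares, low harmonics.** It remains to bound

$$
\frac1M\iint\partial_rF_{PP'}\;e^{-in\theta}\,e(nMG)\,dr\,d\theta,\qquad0<|n|\le n_0 . \tag{C.3}
$$

By conjugation we may assume $n>0$. Expanding the derivative writes $M^{-1}e^{-in\theta}\partial_rF_{PP'}$ as a sum of five terms $O(M^\eta)\,w\hat y\,\overline{w'\hat y'}$. Here $|y|\le|x_P|$ and $|y'|\le|x_{P'}|$ entrywise. The functions $w,w'$ are products of factors among $\chi$, $\chi'$, $\cos\theta$, $\sin\theta$ and $e^{-in\theta}$.

Since $n_0\le s^{1/3}$, Proposition 4.3 applies to each term, with $E\lesssim M^{2\eta}s/\sqrt M$. As $s\le M^{3/2}$, we also have $\sqrt E\lesssim M^\eta s^{1/3}$.

Apply Proposition 4.2 with $\lambda=nM$ to each product $g_i\bar u_i$. Since $\lambda\ge M$, its parameters satisfy $K\ge M^{2\sigma/3}$ and $\kappa\ge M^{\sigma-1/2}$. So, for an absolute constant $C$, the modulus of (C.3) is at most a constant times

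$$
M^{C\eta}\Big(\big(s/M^\sigma\big)^{1/3}+\big(s/M^\sigma\big)^{1/2}+s/M^\sigma\Big)\lesssim M^{C\eta-\varepsilon/3}.
$$

Summing over $n$ and over the pairs of squares yields

$$
|E_M(x)-E_\infty(x)|\lesssim M^{-\eta}+M^{(C+30)\eta-\varepsilon/3}.
$$

This tends to zero when $\eta$ is small enough in terms of $\varepsilon$. ∎

## References

[1] B. Adcock, C. Boyer and S. Brugiapaglia. On oracle-type local recovery guarantees in compressed sensing. arXiv:1806.03789.

[2] J. J. Benedetto and H.-C. Wu. Nonuniform sampling and spiral MRI reconstruction. *Proc. SPIE* 4119, 2000.

[3] S. M. Berman. Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.* 23, 1973.

[4] J. Bigot, C. Boyer and P. Weiss. An analysis of block sampling strategies in compressed sensing. *IEEE Trans. Inf. Theory* 62, 2016.

[5] C. Boyer, J. Bigot and P. Weiss. Compressed sensing with structured sparsity and structured acquisition. *Appl. Comput. Harmon. Anal.* 46, 2019.

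[6] N. Chauffert, P. Ciuciu, J. Kahn and P. Weiss. Variable density sampling with continuous trajectories. Application to MRI. arXiv:1311.6039.

[7] A. Córdoba. The Kakeya maximal function and the spherical summation multipliers. *Amer. J. Math.* 99, 1977.

[8] C. Fefferman. A note on spherical summation multipliers. *Israel J. Math.* 15, 1973.

[9] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing.* Birkhäuser, 2013.

[10] S. W. Graham and G. Kolesnik. *Van der Corput's Method of Exponential Sums.* Cambridge University Press, 1991.

[11] L. Hörmander. *The Analysis of Linear Partial Differential Operators I.* Springer, 1983.

[12] P. Jaming, F. Negreira and J. L. Romero. The Nyquist sampling rate for spiraling curves. arXiv:1811.01771.

[13] M. Ledoux. *The Concentration of Measure Phenomenon.* American Mathematical Society, 2001.

[14] H. L. Montgomery. *Topics in Multiplicative Number Theory.* Lecture Notes in Math. 227, Springer, 1971.

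[15] G. Puy, P. Vandergheynst, R. Gribonval and Y. Wiaux. Universal and efficient compressed sensing by spread spectrum and application to realistic Fourier imaging techniques. arXiv:1110.5870.

[16] M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* 61, 2008.

[17] D. M. Spielman, J. M. Pauly and C. H. Meyer. Magnetic resonance fluoroscopy using spirals with variable sampling densities. *Magn. Reson. Med.* 34, 1995.

[18] C.-M. Tsai and D. G. Nishimura. Reduced aliasing artifacts using variable-density k-space sampling trajectories. *Magn. Reson. Med.* 43, 2000.
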